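# One Neuron Short: Limits of Distribution-aware Sub-model Extraction in Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution-aware extraction, introduced by FedDSE, lets each client use its data to choose which neurons to train. We ask how much any such choice can achieve. For every $m\ge3$ we construct a binary task on which a two-layer ReLU network of width $m$ has optimal cross-entropy zero. Suppose that the hidden layer has no biases, one class is sufficiently rare, and each client's distribution contains a fixed fraction of the pooled distribution. If every sub-model omits even one neuron, then under every extraction rule the long-run average loss of the global model is at least $1-\varepsilon$ times that of the best constant predictor. This holds from every initialization and at every learning rate. A second bound covers balanced classes, hidden biases and rescaled sub-models. It assumes label noise, large $m$, bounded gradients, and either uniform averaging or equal coverage of neurons. Conversely, on a specialized split of the first task, full-batch FedDSE converges to zero loss from a symmetric initialization, while every client-blind rule still obeys the lower bound.

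**CCS CONCEPTS:** Theory of computation → Machine learning theory.

**KEYWORDS:** Federated Learning; Sub-model extraction; Lower bounds

## 1 INTRODUCTION

Edge devices often lack the memory to train the model that a federated system wants to learn. Sub-model extraction lets each client train only a ratio $r$ of the neurons. Early methods choose these neurons at random [2], in a fixed order [3], or with a rolling window [4]. We call such rules *client-blind*. FedDSE [1] instead gives each client the neurons that its own data activate most strongly.

Two guarantees support that proposal. Theorem 4 of [1] states that, in a worst case for two-layer networks, FedDSE retains at least the probability score of random or sequential selection. Theorem 6 of [1] bounds the average squared gradient, up to a residual that vanishes as $r\to1$. How large can the advantage over client-blind rules be? And could a better rule guarantee a nearly optimal *loss* once $r$ is close to one?

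We answer both questions with one construction, in which the two classes lie on concentric polytope shells. The gap between the shells is inverse polynomial in the width. Our contributions are:

- **A lower bound for every rule (Theorem 1).** Consider width $m$, no hidden biases, a rare class and overlapping clients. At $r=1-1/m$, the global model is almost always nearly as bad as a constant predictor. The rule may know all the data and the entire history, and training may start from a model of arbitrarily small loss. The result applies to Algorithm 1 of [1] as stated, at every temperature, on finite datasets. The resulting loss floor is independent of $m$.
- **A lower bound near $\log2$ (Theorem 2).** With label noise, large $m$ and bounded gradients, the failure extends to balanced classes, hidden biases and rescaled sub-models. It holds for every rule under the averaging analyzed in [1]. It also holds for wider global models if each round covers all neurons equally.
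- **A separation (Theorem 3 and Corollary 4).** On a specialized split of the first task, full-batch FedDSE converges to zero loss from a symmetric start, and all client-blind rules fail. Mixing a prescribed small fraction of pooled data into each client makes every rule fail, while full-model FedAvg still succeeds.

Thus the advantage of distribution-aware extraction can be almost the entire gap between a constant predictor and the optimum. However, no rule has an excess-loss guarantee that vanishes as $r\to1$ uniformly over widths and tasks. This does not contradict Theorem 6 of [1], which concerns gradients under smoothness assumptions.

## 2 RELATED WORKS

### 2.1 Guarantees and obstructions for sub-model training

Upper bounds with a masking residual are known for general masks [5] and for random and rolling masks [6]. Randomly masked wide networks are analyzed in [7]. Other adaptive rules use parameter magnitude [8] or Fisher information [9]. A recent empirical study finds that adaptive allocation of sub-model sizes does no better than random allocation [10].

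Two negative results are closest to ours. Shulgin and Richtárik [11] compute an irreducible bias for specified permutation masks on quadratics. Helmbold and Long [12] construct data on which the minimizer of the dropout criterion for logistic regression is poor, and they too use comparison with the zero predictor. Both fix the mask distribution, which leaves open whether better masks would succeed. Static examples of networks that are not dropout stable [13] also leave this open. Our bounds concern the training trajectory of a ReLU network under arbitrary adaptive masks. We know of no earlier bound of this kind.

### 2.2 Networks narrower than their input

Networks of width at most the input dimension are not universal [14, 15], and they satisfy a maximum principle [16]. Invariant directions of narrow networks also give approximation lower bounds [17]. Lemma 1 is a measure version of the maximum principle for one hidden layer. Concentric shells are a familiar test problem [18], and Theorem 2 uses the standard regret calculation for online gradient descent [19]. Our contribution is to turn a limitation of the narrow sub-models into a lower bound for a global model that is wide enough to solve the task.

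## 3 PRELIMINARIES

**Networks.** Write $z_+=\max(z,0)$ and $z_-=(-z)_+$. A network of width $M$ with parameters $\mathbf w$ computes the logit
$$f(x)=b+\sum_{i=1}^M a_ih_i(x),\qquad h_i(x)=(\langle u_i,x\rangle+\beta_i)_+ .$$
It has *no hidden biases* if all $\beta_i$ are fixed at zero. The output layer is $v=(a,b)$.

**Problem formulation.** For $y\in\{0,1\}$ the loss is $\ell(z,y)=\log(1+e^z)-yz$. Its derivative in $z$ is $\sigma(z)-y$, where $\sigma$ is the sigmoid. Client $n$ has expected loss $F_n$, and $F=\frac1N\sum_nF_n$. We write $F(\mathbf w)$ and $F(f)$ interchangeably. If one class has probability $p$, the best constant predictor has loss
$$H(p)=-p\log p-(1-p)\log(1-p).$$

**Training.** In round $t=0,1,\dots$, each participant receives a set $S$ of hidden neurons and trains the sub-model
$$f_S=b+s\sum_{i\in S}a_ih_i .$$
We take $s=1$, as in Algorithm 1 of [1], except in Theorem 2. An *extraction rule* is any way of choosing these sets, possibly randomized and possibly using all client distributions and the history $\mathcal F_t$.

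Each participant takes $E$ gradient steps with learning rate $\eta$, using fresh minibatches or exact local gradients. The server then applies one of two rules.

- *Selective averaging* averages each parameter over the participants that hold it, and leaves unheld parameters unchanged. This is Algorithm 1 of [1].
- *Uniform averaging* fills in missing parameters with their old values and averages over all participants. This is the update analyzed in [1, Eq. (31)].

Every sub-model contains $b$, so both rules average $b$ over all participants.

## 4 CHALLENGES AND MOTIVATIONS

### 4.1 Adaptive Rules Have No Fixed Objective

A fixed mask distribution defines a surrogate loss whose minimizers can be studied. An adaptive rule can instead steer the weights, or protect a neuron by never selecting it. Showing that small networks are inaccurate is also insufficient, because their sum may be accurate.

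We therefore show that every sub-model of an accurate global model pushes the output layer strongly in one direction. We then show that no choice of masks can quickly undo this push.

### 4.2 Narrow Networks Are Controlled by Boundary Values

Fix $m\ge3$ and put $d=m-1$. The input space is $V=\{x\in\mathbb R^m:\sum_ix_i=0\}$, with norm
$$\|x\|_K=\sum_i(x_i)_+=\tfrac12\|x\|_1$$
and unit ball $K$. All other norms below are Euclidean. Let $X$ be uniform in $K$, and write $X=R\theta$ with $R=\|X\|_K$. Then $R$ and $\theta$ are independent, and $\Pr(R\le z)=z^d$ for $z\in[0,1]$. Let $\mu$ be the law of $\theta\in\partial K$.

**Lemma 1.** *If $g$ is a network with at most $m-1$ neurons, then for every real $\tau$,*
$$\Pr(g(X)\le\tau)\le2d\,\mu(g\le\tau).$$
*Consequently, $\mathbb E|g(X)|\le2d\,\mathbb E_\mu|g|$.*

The proof is in Appendix A. In contrast, the $m$-neuron network $\|x\|_K-1$ is negative inside $K$ and vanishes on its boundary.

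## 5 DESIGN OF THE HARD TASK

**The shell task.** Fix a gap $\delta\in(0,\frac12]$, a class probability $p\in(0,\frac12]$ and a noise level $\zeta\in[0,\frac12)$. Client $n$ draws $\theta$ from a law $\nu_n$ on $\partial K$ and forms
$$(x,y)=\begin{cases}(\theta,1)&\text{with probability }1-p,\\((1-\delta)\theta,0)&\text{with probability }p.\end{cases}$$
The label is then flipped with probability $\zeta$. The pooled law is $\nu=\frac1N\sum_n\nu_n$. Networks of the form $b+\lambda\|x\|_K$ can assign any two logits to the shells. Hence $\inf F=H(\zeta)$ at width $m$ or more, and this is zero without noise.

**Finite datasets.** Call $\nu$ *representative* if
$$|\nu(g\le0)-\mu(g\le0)|\le\frac1{128m}$$
for every network $g$ with at most $m$ neurons. These networks have VC dimension $O(m^2\log m)$ [20]. By uniform convergence, the empirical law of $O(m^4\log m)$ independent draws from $\mu$ is representative with high probability. Averaging it over coordinate permutations gives a larger finite law that is representative and permutation invariant. The law $\mu$ itself has both properties.

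**The specialized split.** For permutation-invariant $\nu$, take $N=m$ and assign $\theta$ to the client indexed by its smallest coordinate. Ties are broken uniformly at random.

## 6 THEORETICAL ANALYSIS

Let $n_t$ be a uniformly random participant in round $t$, with neuron set $S_t$ and scale $s_t$.

**Assumption 1 (Exposure).** *For some $\kappa\in(0,1]$ and all $t$, we have $\mathbb E[\nu_{n_t}\mid\mathcal F_t,S_t,s_t]\ge\kappa\nu$ as measures.*

This holds in two cases of interest.

- **Overlapping clients.** If $\nu_n\ge\kappa\nu$ for all $n$, it holds for *every* rule. Identically distributed clients have $\kappa=1$.
- **Client-blind rules.** If participants are sampled uniformly and sub-models are allotted independently of their identities, it holds with $\kappa=1$ for *every* split. This covers random, ordered and rolling extraction with equal capacities.

### 6.1 A Lower Bound for Every Extraction Rule

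In this subsection, $\zeta=0$, the law $\nu$ is representative, and the network has width $m$ and no hidden biases. Fix $\varepsilon\in(0,1)$ and suppose
$$\delta\le\frac{\varepsilon}{2\cdot10^5\,m^3\log(e/p)}.\tag{1}$$

**Lemma 2.** *In this setting, if $F(f)\le(1-\varepsilon)H(p)$, then $b<0$ and $\nu(f_S\le0)\ge\frac14$ for every proper subset $S$ of the neurons.*

**Theorem 1.** *In this setting, suppose that Assumption 1 holds and every sub-model omits at least one neuron. Under either averaging rule, for every $\mathbf w_0$, $\eta>0$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\Pr\big(F(\mathbf w_t)\le(1-\varepsilon)H(p)\big)\le\frac{16}{\kappa}\Big(pE+\frac{E+|b_0|/\eta}{T}\Big).$$
*In particular, if $p\le\varepsilon\kappa/(16E)$, then*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb EF(\mathbf w_t)\ge(1-\varepsilon)^2H(p),\tag{2}$$
*although $\inf F=0$.*

The proofs are in Appendix B. They use only the update of the output bias. The theorem therefore remains true if all other parameters are updated by an arbitrary optimizer and aggregator. A constant predictor attains $H(p)$, so (2) rules out almost all of the possible improvement over it.

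### 6.2 Balanced Classes, Hidden Biases and Wider Models

One might try to escape Theorem 1 by balancing the classes, adding hidden biases, rescaling sub-models as in [3], or widening the global model. The next result addresses these changes.

**Assumption 2 (Bounded gradient).** *At each local step of the run, the stochastic gradient of participant $n_t$ with respect to $v$ has second moment at most $G^2$.*

**Theorem 2.** *Let $p=\frac12$, $\zeta\in(0,\frac12)$, $\nu=\mu$ and $\varepsilon\in(0,1)$. Let the network have width $M\ge m$, with hidden biases and any scales $s\ge1$ allowed. Suppose that Assumptions 1 and 2 hold and that*
$$M^22^{-m}\le\frac\varepsilon{16},\qquad\delta\le\frac{\kappa\zeta\varepsilon^3}{20000\,EM^5}.$$
*Consider either of the following cases.*

*(a) $M=m$, each sub-model has between $1$ and $m-1$ neurons, and averaging is uniform.*

*(b) All sub-models have the same size $k$, with $1\le k\le m-1$. Within each round all neurons are held by equally many participants, and averaging is selective.*

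*Then, for every $\mathbf w_0$, $\eta>0$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\big(\log2-F(\mathbf w_t)\big)_+\le\varepsilon\Big(1+\eta G^2+\frac{\|v_0\|^2}{\eta ET}\Big),$$
*although $\inf F=H(\zeta)$.*

The proof is in Appendix C. For fixed $G$ and $\eta=T^{-1/2}$, the right side tends to $\varepsilon$. Case (a) includes selective averaging whenever the participants in each round share one neuron set, since the two averaging rules then coincide. Case (b) includes assignments that partition the neurons evenly among the participants, so that no two of them compete for a neuron within a round.

### 6.3 The Advantage of Distribution-aware Extraction

**Theorem 3.** *Let $\zeta=0$, let $\nu$ be permutation invariant, and let the network have width $m$ and no hidden biases. Use full participation, $E=1$ and exact gradients. There are an initialization with $F(\mathbf w_0)\ge H(p)-p\delta$ and constants $\eta_0,C>0$, depending only on $m,p,\delta$, such that*
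$$F(\mathbf w_t)\le\frac C{\eta t}\qquad(0<\eta\le\eta_0,\ t\ge1)$$
*for both of the following methods:*

*(a) full-model FedAvg on any split;*

*(b) FedDSE on the specialized split, with selective averaging and each client keeping its $m-1$ neurons of largest mean activation.*

The proof is in Appendix D. Combining Theorems 1 and 3 gives the following comparison, in which the global objective stays the same throughout.

**Corollary 4.** *Fix $\varepsilon,\kappa\in(0,1)$, put $p=\varepsilon\kappa/16$, and let $\delta$ satisfy (1). Use the setting, initialization and learning rates of Theorem 3, with $\nu$ also representative and $r=1-1/m$.*

- *On the specialized split, the loss of FedDSE tends to zero, while every client-blind rule satisfies (2).*
- *If each $\nu_n$ is replaced by $(1-\kappa)\nu_n+\kappa\nu$, every extraction rule satisfies (2), while the loss of full-model FedAvg tends to zero.*

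## 7 CONCLUSION

On specialized clients, choosing neurons by activation can make the difference between a trivial and an optimal loss. On overlapping clients, there are tasks for which no choice helps, even when only one neuron is omitted.

These are worst-case results about time-averaged cross-entropy on tasks with a small gap. They do not bound classification error or the best single iterate. Theorem 3 uses a symmetric initialization rather than a random one. We also leave open the combination of trainable hidden biases with selective averaging under unequal coverage.

## A PROOF OF LEMMA 1

Since $\dim V=d$, there is a direction $\xi\in V$ with $\|\xi\|_K=1$ that is orthogonal to the input weights of all but at most one neuron. After possibly replacing $\xi$ by $-\xi$, the function $g$ is nonincreasing along every line in direction $\xi$.

Moving from $x\in K$ in this direction reaches $\partial K$ within time $2$. With $A=\{\theta\in\partial K:g(\theta)\le\tau\}$, this gives
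$$\{x\in K:g(x)\le\tau\}\subseteq A-[0,2]\xi .$$

Consider a facet with unit normal $n$ at distance $h$ from the origin, and let $A'$ be the part of $A$ in it. Since $\pm\xi\in K$, we have $|\langle n,\xi\rangle|\le h$. The cone over $A'$ has volume $h\operatorname{area}(A')/d=\mu(A')\operatorname{vol}K$. Hence
$$\operatorname{vol}(A'-[0,2]\xi)=2|\langle n,\xi\rangle|\operatorname{area}(A')\le2d\,\mu(A')\operatorname{vol}K .$$
Summing over facets proves the first claim. Applying it to $g$ and $-g$ and integrating over $\tau<0$ proves the second. ∎

## B PROOFS OF THE FIRST LOWER BOUND

### B.1 Proof of Lemma 2

Write $H=H(p)$, $\lambda=-b$ and $A=\mathbb E_\nu|f|$. We use $1\le H/p\le\log(e/p)$.

**Step 1: the bias is much larger than the boundary values.** Put $z_1=f(\theta)$ and $z_0=f((1-\delta)\theta)$. As there are no hidden biases,
$$z_0=(1-\delta)z_1-\delta\lambda .$$
The loss in direction $\theta$ is $J=(1-p)\ell(z_1,1)+p\ell(z_0,0)$. It is at least $H$ when the two logits agree, and $\ell(\cdot,0)$ is increasing and 1-Lipschitz. Thus $J\ge H-p(z_1-z_0)_+$, and the hypothesis gives
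$$\varepsilon\le\mathbb E_\nu(z_1-z_0)_+\le\delta(A+\lambda_+).\tag{3}$$

We also have $J\ge p\big((z_1)_-+(z_0)_+\big)$ and $(z_1)_+\le2(z_0)_++2\delta\lambda_+$. Therefore
$$A\le2H/p+2\delta\lambda_+.\tag{4}$$
Substituting (4) into (3) gives $\varepsilon\le2\delta H/p+2\delta\lambda_+$. By (1), the first term is at most $\varepsilon/2$. Hence $\delta\lambda\ge\varepsilon/4$, and in particular $b<0$. Now (4) yields $A\le10\delta\lambda H/(p\varepsilon)$.

Put $\tau=\lambda/(256m^2)$. Markov's inequality and (1) give $\nu(|f|>\tau)\le1/(64m)$. Applying representativeness to $f-\tau$ and $-f-\tau$, we obtain
$$\mu(|f|>\tau)\le\frac1{32m}.\tag{5}$$

**Step 2: every neuron makes a substantial positive contribution.** Fix $i$, put $q_i=a_ih_i$, and let $g=f-q_i$. Consider the event that
$$\langle u_i,\theta\rangle\le0,\qquad|f(\theta)|\le\tau,\qquad R\le1-\frac1{2m}.$$
By the symmetry of $K$, inequality (5) and the independence of $R$ and $\theta$, its probability is at least $(\frac12-\frac1{32})\cdot\frac12\ge\frac3{16}$. On this event,
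$$g(X)=f(X)=Rf(\theta)-(1-R)\lambda\le\tau-\frac\lambda{2m}.$$

The network $g$ has $m-1$ neurons, so Lemma 1 gives $\mu\big(g\le\tau-\frac\lambda{2m}\big)\ge\frac3{32m}$. Using (5) again, on a set of $\mu$-measure at least $\frac1{16m}$ we have
$$q_i=f-g\ge\frac\lambda{2m}-2\tau\ge\frac\lambda{4m}.$$
It follows that $a_i>0$ and $\mathbb E_\mu q_i\ge4\tau$.

**Step 3: this contribution is spread over many directions.** Let $Z=a_i\langle u_i,X\rangle$. This variable is symmetric, and
$$\mathbb E|Z|=2\,\mathbb ER\;\mathbb E_\mu q_i=\frac{2d}m\,\mathbb E_\mu q_i\ge4\tau .$$
By Brunn's theorem, $|Z|$ has a nonincreasing log-concave density $\pi$. Log-concavity implies that $\pi(z)\ge\pi(0)e^{-\pi(0)z}$ on an initial interval, with the reverse inequality afterwards. Both sides are densities, so $\mathbb E|Z|\le1/\pi(0)$. Hence $\Pr(|Z|<\tau)\le\tau\pi(0)\le\frac14$, and
$$\mu(q_i\ge\tau)\ge\Pr(Z\ge\tau)\ge\tfrac38 .$$

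Finally, choose $i\notin S$. All neurons contribute nonnegatively, so $f_S\le f-q_i$. Therefore
$$\nu(f_S\le0)\ge\frac38-\frac1{32m}-\frac1{128m}\ge\frac14.\qquad∎$$

### B.2 Proof of Theorem 1

Let $I_t$ be the indicator of $F(\mathbf w_t)\le(1-\varepsilon)H(p)$. A local step changes the output bias by $\eta$ times the minibatch average of
$$y-\sigma(z)=(1-\sigma(z))-(1-y),$$
where $z$ is the current sub-model logit. Summing over steps and averaging over participants gives
$$b_{t+1}-b_t=\eta(U_t-D_t).$$
Here $U_t\in[0,E]$ collects the terms $1-\sigma(z)$, and $D_t\ge0$ collects the terms $1-y$. Whatever the rule does, $\mathbb E[D_t\mid\mathcal F_t]=pE$.

Suppose $I_t=1$, and keep only the first local step in $U_t$. By Lemma 2 and Assumption 1, a sample lies on the outer shell and has logit at most zero with probability at least $(1-p)\kappa/4$. Such a sample has $1-\sigma(z)\ge\frac12$. Thus $\mathbb E[U_t\mid\mathcal F_t]\ge\kappa/16$.

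Define $\psi(b)=\min(b,\eta E)$. If $I_t=1$, then $b_t<0$, so $\psi$ acts as the identity on both $b_t$ and $b_{t+1}$. In any round, $\psi$ decreases by at most $\eta D_t$. Hence
$$\mathbb E[\psi(b_{t+1})-\psi(b_t)\mid\mathcal F_t]\ge\eta\Big(\frac\kappa{16}I_t-pE\Big).$$
Sum over $t<T$ and use $\psi(b_T)-\psi(b_0)\le\eta E+|b_0|$. This proves the first claim. Inequality (2) follows from $F(\mathbf w_t)\ge(1-I_t)(1-\varepsilon)H(p)$. ∎

## C PROOFS OF THE SECOND LOWER BOUND

### C.1 General Lemmas

With hidden biases, a neuron can switch on between the shells. The next lemma shows that it does so in few directions.

**Lemma 3.** *For every $u\in\mathbb R^m$ and $\rho>0$,*
$$\mu\big(1\le\langle u,\theta\rangle\le1+2\rho\big)\le4m(2^{-m}+\rho).$$

*Proof.* The facets of $K$ are
$$\Phi_I=\operatorname{conv}\{e_i:i\in I\}-\operatorname{conv}\{e_i:i\notin I\},\qquad\emptyset\ne I\subsetneq\{1,\dots,m\},$$
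and $\mu$ is uniform on each. Deleting any one coordinate scales volume on $V$ by the same factor. After deleting a coordinate outside $I$, the cone over $\Phi_I$ with $|I|=j$ has volume
$$\int_0^1\frac{z^{j-1}}{(j-1)!}\,\frac{z^{m-j-1}}{(m-j-1)!}\,dz=\frac1{(m-1)!}\binom{m-2}{j-1}.$$
Vandermonde's identity then gives
$$\mu(\Phi_I)=\binom{m-2}{j-1}\Big/\binom{2m-2}{m-1}\le\frac{2^{m-2}(2m-1)}{4^{m-1}}\le2m2^{-m}.$$

Let $o_I=\max_{i\in I}u_i-\min_{i\in I}u_i$, and let $o$ be the same quantity over all indices. Since $\langle u,\theta\rangle\le o$, we may assume $o\ge1$. On $\Phi_I$, the range of $\langle u,\theta\rangle$ has length $o_I+o_{I^c}$.

If this length is below $\frac12$, the entries indexed by $I$ and by $I^c$ are separated by a gap larger than $o/2$. The sorted entries have at most one such gap. So there are at most two such facets, with total mass at most $4m2^{-m}$.

On an $n$-dimensional convex body, a linear function whose range has length $l$ has density at most $n/l$ under the uniform law. This follows by joining any level section to a minimizer and a maximizer and computing the volumes of the two cones. On every remaining facet the density is therefore at most $2m$, and the event has conditional probability at most $4m\rho$. ∎

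**Lemma 4.** *Let $p=\frac12$, $\nu=\mu$ and $\delta\le\rho\le\frac1{2m}$. Suppose that a network $f$ of width $M\ge m$ equals a constant plus $\sum_jg_j$, where each $g_j$ is a network using at most $m-1$ of the activations of $f$. Then*
$$\log2-F(f)\le4M^2(2^{-m}+\rho)+\frac{6\delta}{\rho^2}\sum_j\mathbb E_\mu|g_j| .$$

*Proof.* Let $\Omega$ be the set of $\theta$ for which all activations of $f$ are affine on the segment from $(1-\rho)\theta$ to $\theta$. If neuron $i$ is not affine there, then $\beta_i\ne0$ and $\langle-u_i/\beta_i,\theta\rangle\in[1,1+2\rho]$. Lemma 3 gives $\mu(\Omega^c)\le4M^2(2^{-m}+\rho)$.

Put $\Delta_g(\theta)=g(\theta)-g((1-\delta)\theta)$. For $g=g_j$, $\theta\in\Omega$ and $R\ge1-\rho$, affinity gives
$$\frac{1-R}\delta|\Delta_g(\theta)|\le|g(X)|+|g(\theta)| .$$
Moreover,
$$\mathbb E\big[(1-R)\mathbf 1\{R\ge1-\rho\}\big]=d\int_0^\rho z(1-z)^{d-1}\,dz\ge\frac{d\rho^2}4 .$$
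Taking expectations and applying Lemma 1,
$$\mathbb E_\mu\big[|\Delta_g|\mathbf 1_\Omega\big]\le\frac{4\delta(2d+1)}{d\rho^2}\,\mathbb E_\mu|g|\le\frac{12\delta}{\rho^2}\,\mathbb E_\mu|g| .$$

The loss of $f$ in direction $\theta$ is nonnegative. It is also at least $\log2-\frac12|\Delta_f(\theta)|$, since equal logits give loss at least $\log2$ and $\ell$ is 1-Lipschitz. Use the first bound on $\Omega^c$ and the second on $\Omega$, together with $\Delta_f=\sum_j\Delta_{g_j}$. ∎

### C.2 Proof of Theorem 2

Let $B_t$ be the average, over participants, of the pooled loss $F(f_S)$ of their sub-models at the start of round $t$.

**Step 1: an accurate global model has sub-models of large loss.** Because of the label noise, a logit $z$ on the outer shell has expected loss at least $\zeta|z|$. Hence $\mathbb E_\mu|g|\le2F(g)/\zeta$ for every $g$. Suppose that the current network has $F(f)\le\log2$.

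In case (a), take any participant and put $g_1=f_S/s$ and $g_2=f-g_1$. Both use at most $m-1$ neurons, and
$$\mathbb E_\mu|g_1|+\mathbb E_\mu|g_2|\le2\mathbb E_\mu|f_S|+\mathbb E_\mu|f|\le\tfrac2\zeta\big(2F(f_S)+\log2\big).$$
Choose a participant with $F(f_S)\le B_t$.

In case (b), let there be $P$ participants, so that each neuron is held $c=Pk/M$ times. Up to a constant, $f$ is the sum of the networks $f_S/(cs)$ over the participants.

In both cases $\sum_j\mathbb E_\mu|g_j|\le\frac{2M}\zeta(1+B_t)$. Lemma 4 with $\rho=\varepsilon/(16M^2)$ gives
$$\big(\log2-F(\mathbf w_t)\big)_+\le\frac\varepsilon2+\frac{\kappa\varepsilon}{6E}(1+B_t).\tag{6}$$
This also holds trivially when $F(f)>\log2$.

**Step 2: sub-model losses are bounded on average.** Fill each local output layer with the old values of its missing coordinates. The sub-model logit $z$ is linear in $v$, so convexity gives
$$\langle\nabla_v\ell,v\rangle=z\,\partial_z\ell(z,y)\ge\ell(z,y)-\log2 .$$
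Expand $\|v\|^2$ at each local step of participant $n_t$. Keep the loss of the first step and discard the later, nonnegative losses. Assumptions 1 and 2 show that the returned vector $v^{n_t}$ satisfies
$$\mathbb E\big[\|v^{n_t}\|^2-\|v_t\|^2\big]\le-2\eta\kappa\,\mathbb EB_t+E(2\eta\log2+\eta^2G^2).\tag{7}$$

Put $\Psi=\|v\|^2$ in case (a), and $\Psi=\frac kM\|a\|^2+b^2$ in case (b). By Jensen's inequality in each coordinate, $\mathbb E[\Psi_{t+1}-\Psi_t]$ is at most the left side of (7). In case (b), the factor $k/M=c/P$ compensates for averaging each $a_i$ over $c$ participants.

Since $\Psi_T\ge0$ and $\Psi_0\le\|v_0\|^2$, summation gives
$$\frac\kappa{ET}\sum_{t<T}\mathbb EB_t\le\log2+\frac{\eta G^2}2+\frac{\|v_0\|^2}{2\eta ET}.$$
Substitute this into the time average of (6), and use $\frac12+\frac16+\frac{\log2}6<1$. ∎

## D PROOF OF THEOREM 3

**Step 1: reduction to two variables.** We take the ReLU derivative at zero to be zero. Let $\gamma=\sqrt{m/(m-1)}$, and define the unit vectors $e_i'=\gamma(e_i-\mathbf 1/m)\in V$. Consider states with
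$$a_i=\omega,\qquad u_i=\omega e_i',\qquad\omega>0 .$$
They compute $f(x)=b+\gamma\omega^2\|x\|_K$. By permutation invariance,
$$D=\partial_{a_i}F=\gamma\omega\,\mathbb E\big[(\sigma(f(x))-y)(x_i)_+\big]$$
does not depend on $i$, and $|D|\le\gamma\omega/m$. The vector $\nabla_{u_i}F\in V$ is fixed by all permutations that fix $i$, so it is a multiple of $e_i'$. Taking its inner product with $e_i'$ shows that it equals $De_i'$.

On the specialized split, neuron $n$ is inactive on all data of client $n$, and every other neuron has positive mean activation. So client $n$ omits neuron $n$, which changes neither its outputs nor its gradients. Each neuron is then averaged over $m-1$ clients.

Both methods therefore perform
$$\omega\leftarrow\omega-\eta cD,\qquad b\leftarrow b-\eta\,\partial_bF,$$
with $c=1$ for FedAvg and $c=m/(m-1)$ for FedDSE. Since $c\gamma/m<1$, the scale $\omega$ stays positive for $\eta\le1$.

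The derivative of the restricted loss in $\omega$ is $2mD$. Set $z=\omega\sqrt{2m/c}$, $\alpha=\gamma c/(2m)$ and $\phi(x)=\log(1+e^x)$. The update becomes ordinary gradient descent with step $\eta$ on
$$L(z,b)=(1-p)\,\phi(-b-\alpha z^2)+p\,\phi\big(b+(1-\delta)\alpha z^2\big).$$
Start at $\gamma\omega_0^2=1$ and $b_0=\log\frac{1-p}p-1$. Then $H(p)-p\delta\le L_0<H(p)$.

**Step 2: derivative bounds.** The constants below depend only on $m,p,\delta$. Since $0\le\phi''\le\phi'\le\phi$,
$$\|\nabla L\|\le C_1(1+|z|)L,\qquad\|\nabla^2L\|\le C_1(1+|z|)^2L.\tag{8}$$
We also claim that
$$\|\nabla L\|\ge c_1L\quad\text{on }\{L\le L_0\}\tag{9}$$
for some $c_1>0$.

To see this, let $P=(1-p)\sigma(-b-\alpha z^2)$ and $Q=p\,\sigma(b+(1-\delta)\alpha z^2)$. Then
$$\partial_bL=Q-P,\qquad\partial_zL=2\alpha z\big((1-\delta)Q-P\big).$$
The inequality $L\ge H(p)-p\delta\alpha z^2$ keeps $|z|$ bounded away from zero on the sublevel set. Solving for $P$ and $Q$ therefore bounds $P+Q$ by a constant times $\|\nabla L\|$. Both arguments of $\phi$ are bounded above on this set, so $L$ is at most a constant times $P+Q$. This proves (9).

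**Step 3: descent at a constant learning rate.** We show by induction that
$$L_{t+1}\le L_t-\tfrac\eta2\|\nabla L_t\|^2.\tag{10}$$
If (10) holds for all $j<t$, then (9) gives
$$\eta\|\nabla L_j\|\le\frac2{c_1}\,\frac{L_j-L_{j+1}}{L_j}\le\frac2{c_1}\log\frac{L_j}{L_{j+1}} .$$
Hence $|z_t|\le|z_0|+\frac2{c_1}\log(L_0/L_t)$. It follows that $(2+|z_t|)^2L_t\le B$ for a constant $B$ independent of $t$ and $\eta$.

Take $\eta\le\eta_0=\min\{1,1/(2C_1B)\}$. By (8), the next step has length at most one. On the initial part of that step where $L\le2L_t$, the Hessian has norm at most $2C_1B\le1/\eta$. Taylor's theorem gives $L\le L_t$ throughout this part, so by continuity it is the whole step. Taylor's theorem at the endpoint now gives (10).

Finally, (9) and (10) imply $1/L_{t+1}\ge1/L_t+\eta c_1^2/2$. Therefore $L_t\le2/(c_1^2\eta t)$. ∎
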